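# Delimiting the Deductive Power of Theorem Transportation in a Logic for LF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\mathcal L_{LF}$ formalizes properties of LF specifications, using context schemas to delimit quantification over typing contexts. Johnson and Nadathur have added to its proof system a rule that transports a theorem from one schema to another. We establish two limits on improving their result.

First, the rule is not admissible in the sequent calculus of Nadathur and Southern. The reflexivity of structural equality on recursive types can be transported to any schema that declares no type variables and no equality assumptions, but it has no proof under such a schema without the rule. If proofs are mechanically checkable, then no computable function bounds the cost of eliminating the rule where this is possible.

Second, we add to the calculus every rule that is justified by exchanging one context for another while leaving terms unchanged. The extended calculus proves a $\forall\exists$ statement about typing only if the sizes of the terms typed in its conclusion can be bounded by a function of the sizes of those typed in its hypotheses, independently of the context. It cannot prove the totality of type exposure in the direct encoding of System $F_{<:}$.

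## 1 Introduction

When an object language is encoded in LF using higher-order abstract syntax, its free variables, and the assumptions made about them, live in an LF context. A theorem about the language must therefore say which contexts it covers. In the logic $\mathcal L_{LF}$ of Nadathur and Southern [6], which underlies the Adelfa proof assistant [9], this is done by attaching a *context schema* to each context quantifier. A lemma proved under one schema is then not immediately usable under another. Johnson and Nadathur [4] have addressed this difficulty with a *transportation rule*, which changes the schema of a theorem when a syntactic subsumption test succeeds.

Their leading example moves a lemma about addition into a setting where contexts declare term variables. As they observe, this lemma could also be proved again in the new setting, so the gain is one of efficiency and modularity. Two ways of improving their result suggest themselves. One is to show that a new proof can always be found, so that the rule could be compiled away. The other is to relax the subsumption test, in the hope that a sufficiently liberal test supplies the reasoning about contexts that the calculus lacks. We show that neither goal can be met.

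For the first, consider a library about recursive types. Proving that structural equality on these types is reflexive requires contexts with type variables. A client that studies a programming language with recursive types has only term variables in its contexts. One use of the transportation rule gives the client the reflexivity theorem. We prove that the calculus of [6] has no proof of the client's theorem, whatever auxiliary type families are introduced, and even if every valid formula about other schemas is an axiom. Roughly, a finite proof can manipulate only boundedly many equality assumptions on top of the client's context. It can therefore construct only a finitely generated collection of equality derivations, and a theorem of Joly [5] implies that this is too few.

For the second, we replace subsumption by a semantic condition that need not be decidable. It permits any exchange of contexts that preserves the relevant typing judgements with their terms unchanged. Even with this rule, the witnesses for a provable $\forall\exists$ statement obey a size bound that does not depend on the context. Lemmas whose proofs follow a chain of declarations through the context can violate this bound. We show that the totality of type exposure, a basic ingredient of type checking in $F_{<:}$, is unprovable for this reason.

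Both results come from reinterpreting the logic so that only some derivable typing judgements count as true. Section 2 recalls the logic and its rules, and Section 3 identifies when such an interpretation is sound. Sections 4 and 5 construct the two interpretations that we need. Section 6 discusses earlier work and the scope of the results.

## 2 The Logic and Its Proof System

### 2.1 Formulas and Validity

We use canonical LF as presented in [6], over a finite well-formed signature $\Sigma$. The *head* of the type $\Pi x_1{:}A_1\ldots\Pi x_m{:}A_m.\,a\,M_1\ldots M_k$ is the type constant $a$. Variables declared in contexts are represented by nominal constants. A context expression is a list of explicit bindings $n:A$ that follows either the empty context $\cdot$ or a context variable $\Gamma$.

A block schema $\{x_1{:}\alpha_1,\ldots,x_k{:}\alpha_k\}(y_1:A_1,\ldots,y_m:A_m)$ is instantiated by choosing closed terms of the arity types $\alpha_j$ for the $x_j$ and nominal constants for the $y_j$. A context schema is a finite list of block schemas. Its instances are the concatenations of instances of these blocks, and they need not be well-formed.

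Formulas are built from *atoms* $\{G\vdash M:A\}$ using $\top,\bot,\wedge,\vee,\supset$, the term quantifiers $\forall$ and $\exists$, and the context quantifier $\Pi\Gamma{:}\mathcal C$. We omit the arity types on term quantifiers. We call $M$ the *subject* of the atom, and say that the atom is *over* $\Gamma$ if $G$ begins with $\Gamma$. An occurrence of a subformula is *positive* if it lies to the left of an even number of implications, and *negative* otherwise.

A closed atom is *valid* if $G$ and $A$ are well-formed and $G\vdash_\Sigma M\Leftarrow A$ is derivable. The connectives are read classically. Quantifiers range over the closed terms of the given arity type or the instances of the given schema. The *size* of a term is its number of symbols, and the *height* of a valid atom is that of the derivation of $G\vdash_\Sigma M\Leftarrow A$. This derivation follows the syntax of $M$, so a bound on the size of the subject gives a bound on the height.

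Suppose that $h$ is declared in $\Sigma$ or $G$ with type $\Pi x_1{:}B_1\ldots\Pi x_m{:}B_m.\,P'$, where $P'$ is atomic. The *argument atoms* of $\{G\vdash h\,M_1\ldots M_m:P\}$ are
$$\{G\vdash M_j:B_j[M_1/x_1,\ldots,M_{j-1}/x_{j-1}]\},\qquad 1\le j\le m .$$

### 2.2 The Rules

We write $\mathcal P$ for the sequent calculus of [6, Section 4], which is summarized in [9, Section 3]. Proofs are finite. A sequent $\Omega\longrightarrow F$ comes with declarations of nominal constants, eigenvariables and context variables, and each context variable has a schema. Its *closed instances* are obtained by substituting for the variables in accordance with these declarations. We use the rules only through the following description, which includes the facts on which their soundness proofs in [6] rest.

**(R1) Core rules.** These are the structural rules, cut, identity, and the rules for connectives and quantifiers. They assume nothing about atoms except invariance under permutations of nominal constants. The right rule for $\Pi\Gamma{:}\mathcal C$ introduces a variable of schema $\mathcal C$. The left rule replaces $\Gamma$ by block instances of $\mathcal C$ appended either to $\cdot$ or to a variable of schema $\mathcal C$.

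**(R2) Induction.** Annotations on atoms express upper bounds on heights. The rule selects an atomic antecedent of the goal, reached through universal quantifiers and conclusions of implications. Its premise asks for the goal with this atom restricted to height at most $m$, assuming the goal with the atom restricted to height less than $m$. Here $m$ is a new parameter.

**(R3) Abstraction.** An assumption or goal $\{G\vdash\lambda x.M:\Pi x{:}A.B\}$ is replaced by $\{G,n:A\vdash M[n/x]:B[n/x]\}$, where $n$ is new. Up to a permutation of nominal constants, the same replacement turns each closed instance of the conclusion into one of the premise.

**(R4) Application.** A goal $\{G\vdash h\,M_1\ldots M_m:P\}$ is reduced to its argument atoms.

**(R5) Case analysis.** The premises are computed by unification from an assumption with an atomic type. Consider any closed instance of the conclusion in which that assumption is valid. Replacing the assumption by its argument atoms yields, up to a permutation of nominal constants, a closed instance of some premise.

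**(R6) LF metatheorems.** Three rules prove implications $\{G\vdash M:A\}\supset\{G'\vdash M:A\}$ in which $G'$ results from adding, deleting or exchanging explicit bindings. The first of them has premises, with atomic goals, that ensure that the added type is well-formed. A fourth rule proves the substitution principle for an explicit binding.

Rules (R4) and (R6) are sound instance by instance. Each relies on certain atoms, namely the goals of its premises, the antecedents of its implication, and any atomic assumption that it requires. In a closed instance where these are valid, the atom concluded is valid, and height annotations are respected. Finally, no rule changes the schema of a context variable.

### 2.3 The Transportation Rule

The rule of Johnson and Nadathur [4] is
$$\frac{\Omega\longrightarrow\Pi\Gamma{:}\mathcal C.F\qquad \mathcal C\sqsupseteq^\Gamma_F\mathcal C'\qquad \|F\|_\Gamma=\mathbf t}{\Omega\longrightarrow\Pi\Gamma{:}\mathcal C'.F}.$$

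Its second premise uses *subordination* [3, 12]. This is the least preorder on type constants that places the head of each argument type in a declaration of $\Sigma$ below the family being declared or constructed. Types are compared through their heads. The premise says that each block of $\mathcal C'$ can be pruned to a block of $\mathcal C$ by deleting bindings that subordination shows to be irrelevant. It holds, in particular, when

- $\mathcal C$ contains the empty block,
- no atom of $F$ over $\Gamma$ has explicit bindings, and
- no type assigned in $\mathcal C'$ is subordinate to a type assigned in $\mathcal C$ or to the type of an atom of $F$ over $\Gamma$.

The third premise deals with ill-formed contexts. It is a structural test which guarantees that $F$ holds whenever all atoms over $\Gamma$ are false, whatever the values of the other atoms and whatever the nonempty ranges of the quantifiers. It succeeds on $\forall x.(E\supset F')$ if $E$ is an atom over $\Gamma$.

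## 3 Selective Interpretations of Typing Judgements

We now describe interpretations in which a valid atom may fail to be true. Two devices are involved. Section 4 uses only the first and Section 5 only the second, but a single soundness argument serves for both.

The first device is a *mark*. We may distinguish one schema and introduce a second notation, $\bullet$, for the empty context. Contexts that begin with $\bullet$, and atoms with such contexts, are *marked*. The *domain* of the distinguished schema consists of its instances in both marked and unmarked form. The domain of any other schema consists of its unmarked instances. Closed instances of sequents now take their contexts from these domains. Validity ignores marks.

The second device is an ultrapower. Fix an ultrafilter $\mathcal U$ on the natural numbers, and say that a property holds for *almost all* $i$ if the set of $i$ that have it belongs to $\mathcal U$. A *family* is a sequence $(X_i)$ of closed expressions, defined for almost all $i$. Families that agree for almost all $i$ are identified, and syntactic operations are applied index by index. The members of a family of formulas must have the same logical structure and annotations, so that they differ only inside atoms. If $\mathcal U$ is principal, a family is just a single expression.

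**Definition 3.1.** A *selection* is a set $K$ of families of valid atoms such that each family in $K$ has subjects of bounded size, and $K$ is closed under the application of families of permutations of nominal constants.

The heights in such a family are bounded. One value is therefore taken for almost all $i$, and we call it the height of the family.

**Definition 3.2.** A family of atoms is *true in* $K$ if it belongs to $K$ and its height satisfies its annotation, if it has one. Truth extends to families of formulas by the usual clauses. Term quantifiers range over families of closed terms, and context quantifiers over families of contexts from the relevant domain. A sequent is true in $K$ if, for all natural-number values of its height parameters and every family of its closed instances, the goal is true whenever the assumptions are.

For the rules to preserve truth, a selection must be closed under the ways in which they pass from atoms to atoms.

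**Definition 3.3.** A *step* is an inference of one of the following forms. Its atoms must all be closed and valid, and be either all marked or all unmarked.

1. *Construction:* from the argument atoms of $E$ to $E$.
2. *Inversion:* from $E$ to one of its argument atoms.
3. *Abstraction:* from either of the two atoms in (R3) to the other.
4. *Rearrangement:* from $\{G\vdash M:A\}$ to $\{G'\vdash M:A\}$, where the bindings of one context are among those of the other.
5. *Instantiation:* from $\{G_1,n:B,G_2\vdash M:A\}$ and $\{G_1\vdash N:B\}$ to $\{G_1,G_2[N/n]\vdash M[N/n]:A[N/n]\}$.

The *atoms of a derivation* $\delta$ are the closed instances of the atomic formulas occurring in $\delta$, up to permutations of nominal constants. A selection $K$ is *adequate for* $\delta$ if, whenever a family of steps involves only atoms of $\delta$ and has its premises in $K$, its conclusion is in $K$.

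**Theorem 3.4.** *Let $\delta$ be a derivation in $\mathcal P$ or in an extension of it, and let $K$ be adequate for $\delta$. Every inference in $\delta$ by a rule of $\mathcal P$ preserves truth in $K$.*

*Proof.* Truth is invariant under families of permutations. For atoms this is part of Definition 3.1, and it extends to formulas because the ranges of the quantifiers are closed under permutations.

The standard soundness arguments pass from a closed instance of the conclusion to closed instances of the premises. We make this passage at each index. If it involves a choice among finitely many alternatives, then one alternative is chosen for almost all $i$. Marks can be carried along because context variables keep their schemas.

For (R1), the usual arguments apply, since truth obeys the usual clauses and is invariant under permutations. Only the rules for context quantifiers are affected by marks. The right rule introduces a variable with the same domain as the quantifier. In the left rule, suppose that the instantiating expression has a marked value. It then begins with a variable of the distinguished schema. The quantifier has this schema too, so the value lies in its domain.

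For (R2), fix a family of closed instances with true assumptions. Using the premise, ordinary induction on $m$ shows that the goal is true when the chosen antecedent is restricted to height at most $m$. Every member of $K$ has a natural number as its height, so the unrestricted goal is true.

For (R3), one of the two atoms is valid exactly when the other is. By adequacy for abstraction steps, one belongs to $K$ exactly when the other does. Their heights are related as in the standard interpretation.

For (R4) and (R6), suppose that the atoms on which the rule relies are true. They are then valid for almost all $i$. Hence so is the atom concluded, and it has the required height. It follows from members of $K$ by a construction, rearrangement or instantiation step, and therefore belongs to $K$.

For (R5), take a family of closed instances of the conclusion with true assumptions. The analyzed atom is valid for almost all $i$. After permutations, we obtain a family of closed instances of a single premise. Its new assumptions belong to $K$ by inversion, and have smaller height than the analyzed atom. Its other assumptions are true by invariance under permutations. Its goal is therefore true, and so is the original goal. ∎

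## 4 Transportation Is Not Admissible

We first present a theorem that is provable with one use of the transportation rule. We then associate with any purported rule-free proof an adequate selection in which the theorem is false. Throughout this section $\mathcal U$ is principal, so families can be ignored.

### 4.1 A Library and Its Clients

The library declares recursive types and their structural equality:
$$\begin{aligned}
&\mathsf{tp}:\mathrm{Type}\qquad \mathsf{arr}:\mathsf{tp}\to\mathsf{tp}\to\mathsf{tp}\qquad \mathsf{mu}:(\mathsf{tp}\to\mathsf{tp})\to\mathsf{tp}\\
&\mathsf{eq}:\mathsf{tp}\to\mathsf{tp}\to\mathrm{Type}\\
&\mathsf{eqarr}:\Pi S_1,T_1,S_2,T_2{:}\mathsf{tp}.\ \mathsf{eq}\,S_1\,T_1\to\mathsf{eq}\,S_2\,T_2\to\mathsf{eq}\,(\mathsf{arr}\,S_1\,S_2)\,(\mathsf{arr}\,T_1\,T_2)\\
&\mathsf{eqmu}:\Pi S,T{:}\mathsf{tp}\to\mathsf{tp}.\ \big(\Pi x{:}\mathsf{tp}.\,\mathsf{eq}\,x\,x\to\mathsf{eq}\,(S\,x)\,(T\,x)\big)\to\mathsf{eq}\,(\mathsf{mu}\,\lambda x.S\,x)\,(\mathsf{mu}\,\lambda x.T\,x).
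\end{aligned}$$
Let $\mathcal C$ be the schema with the two blocks $\{\}()$ and $\{\}(x:\mathsf{tp},\,y:\mathsf{eq}\,x\,x)$, and let
$$F_{\mathrm{refl}}\;=\;\forall T.\ \{\Gamma\vdash T:\mathsf{tp}\}\supset\exists D.\ \{\Gamma\vdash D:\mathsf{eq}\,T\,T\}.$$

**Definition 4.1.** A *client signature* extends the library by type constants, and by term constants whose types have heads other than $\mathsf{tp}$ and $\mathsf{eq}$. A *client schema* is one in which no binding has a type with head $\mathsf{tp}$ or $\mathsf{eq}$.

A typical client declares expressions $\mathsf{exp}$ and a typing relation $\mathsf{of}$, and uses the schema $\{T{:}o\}(e:\mathsf{exp},\,u:\mathsf{of}\,e\,T)$. We fix a client signature $\Sigma$ and a client schema $\mathcal C'$.

**Proposition 4.2.** *The formula $\Pi\Gamma{:}\mathcal C.F_{\mathrm{refl}}$ is provable in $\mathcal P$. The formula $\Pi\Gamma{:}\mathcal C'.F_{\mathrm{refl}}$ is valid, and follows from it by one use of the transportation rule.*

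*Proof.* Use induction on the antecedent, followed by case analysis. If $T$ is a variable, its block supplies the witness. If $T$ is formed with $\mathsf{arr}$, apply the induction hypothesis twice and use $\mathsf{eqarr}$. If $T$ is $\mathsf{mu}\,\lambda x.S\,x$, we obtain $\{\Gamma,n_1:\mathsf{tp}\vdash S\,n_1:\mathsf{tp}\}$ at a smaller height. Weaken it by $n_2:\mathsf{eq}\,n_1\,n_1$, apply the induction hypothesis to the extended context, abstract over $n_1$ and $n_2$, and use $\mathsf{eqmu}$.

In a client signature, no constant other than $\mathsf{tp}$ and $\mathsf{eq}$ is subordinate to either of them. The sufficient conditions of Section 2.3 are therefore met. For validity, note that in a well-formed instance of $\mathcal C'$ every term of type $\mathsf{tp}$ is built from $\mathsf{arr}$, $\mathsf{mu}$ and bound variables. Such a term has a reflexivity derivation already in the empty context. ∎

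### 4.2 Terms Built with Boundedly Many Assumptions

Erasing indices turns an LF type $A$ into a simple type $A^\circ$ whose base types are the type constants of $\Sigma$ (compare [2]). Substitution does not affect $A^\circ$. A valid atom $\{G\vdash M:A\}$ has as its *erasure* the simple typing judgement $G^\circ\vdash M:A^\circ$, in which nominal constants are read as variables. We add to the simply typed language a dummy constant $d_b$ of each base type $b$, and we identify $\beta\eta$-equal terms. A simple type is *live* if its final result type is $\mathsf{eq}$. A variable or term is live if its type is.

Fix a number $w\ge1$ and a finite set $\mathcal T$ of simple types. We require $\mathcal T$ to contain the types of all constants, and to contain $\alpha$ and $\beta$ whenever it contains $\alpha\to\beta$. A simple context is *small* if its types lie in $\mathcal T$ and it has at most $w$ live variables. The number of other variables is unrestricted.

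**Definition 4.3.** The *tame* judgements are generated by the following clauses, in which all contexts are small and all types lie in $\mathcal T$.

1. $\Theta\vdash h:\tau$ is tame if $h$ is a constant of type $\tau$ or $h:\tau$ is in $\Theta$.
2. If $\Theta\vdash M:\alpha\to\beta$ and $\Theta\vdash N:\alpha$ are tame, so is $\Theta\vdash M\,N:\beta$.
3. If $\Theta,x:\alpha\vdash M:\beta$ is tame, so is $\Theta\vdash\lambda x.M:\alpha\to\beta$.
4. If $\Theta'\vdash M:\tau$ is tame, and $\rho$ is a substitution such that $\Theta\vdash\rho(x):\alpha$ is tame for each $x:\alpha$ in $\Theta'$, then $\Theta\vdash M\rho:\tau$ is tame.

Clause 4 includes renaming, exchange and weakening between small contexts. It also yields strengthening. Indeed, clauses 1, 3 and 4 make $\lambda z_1\ldots z_m.d_b$ tame in every small context, provided that its type is in $\mathcal T$. This term can be substituted for a variable that does not occur in $M$.

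The definition has no clause for taking a term apart. Case analysis does take terms apart, and can expose subterms that arose only through normalization. The next lemma shows that this produces nothing new. Its proof uses a logical predicate in the style of Tait [10].

**Lemma 4.4.** *Let $\Theta\vdash M:b$ be tame, where $b$ is a base type, and let $h\,M_1\ldots M_m$ be the long normal form of $M$. Then each $M_j$ is tame in $\Theta$.*

*Proof.* For $\tau\in\mathcal T$ we define a set $R_\tau$ of terms that are tame in $\Theta$ at type $\tau$. Such a term is in $R_b$ if all the arguments of its long normal form are tame in $\Theta$. Such a term $N$ is in $R_{\alpha\to\beta}$ if $N\,N'\in R_\beta$ for every $N'\in R_\alpha$.

Let $h$ be a constant or a variable of $\Theta$, and let $N_1,\ldots,N_j$ be tame in $\Theta$. If $h\,N_1\ldots N_j$ has type $\tau$, then it belongs to $R_\tau$. It is tame by clauses 1 and 2, and the remaining condition follows by induction on $\tau$.

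We claim that if $\Theta'\vdash N:\tau$ is tame and $\rho(x)\in R_\alpha$ for each $x:\alpha$ in $\Theta'$, then $N\rho\in R_\tau$. The proof is by induction on the generation of the tame judgement.

- In clause 1, variables are covered by the assumption on $\rho$, and constants by the preceding paragraph.
- Clause 2 follows from the definition of $R_{\alpha\to\beta}$.
- In clause 3, the term $(\lambda x.N_0)\rho$ is tame by clause 4. Applied to $N'\in R_\alpha$, it equals $N_0(\rho,N'/x)$, which is in $R_\beta$ by the induction hypothesis.
- In clause 4, we have $N=N_0\rho_0$. The induction hypothesis puts each $\rho_0(x)\rho$ in the appropriate set $R_\alpha$. We may then apply the induction hypothesis to $N_0$ with the composite substitution.

The identity substitution on $\Theta$ satisfies the assumption of the claim. Hence $M\in R_b$. ∎

We now make $\mathcal C'$ the distinguished schema. Let $K(\mathcal T,w)$ consist of all valid unmarked atoms, together with the valid marked atoms whose erasures are tame. Since tameness is invariant under renaming, this is a selection.

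**Lemma 4.5.** *For every derivation $\delta$ there are $\mathcal T$ and $w$ such that $K(\mathcal T,w)$ is adequate for $\delta$.*

*Proof.* Choose $\mathcal T$ to contain the erasure of every type that occurs in $\Sigma$, $\mathcal C'$ or $\delta$. Let $w\geq 1$ bound the number of explicit bindings in the atomic formulas of $\delta$. The context of a marked atom of $\delta$ consists of an instance of $\mathcal C'$ followed by at most $w$ bindings. The instance of $\mathcal C'$ has no live binding. The erasure of the atom thus has a small context and a type in $\mathcal T$.

Steps between unmarked atoms need no argument. For marked atoms we take the five forms in turn. Construction is covered by clauses 1 and 2, and inversion by Lemma 4.4. One direction of abstraction is clause 3. For the other, weaken the context by the new variable and apply the term to it. Rearrangement is covered by exchange, weakening and strengthening; the last applies because the subject of a valid atom mentions only nominal constants declared in its context. Instantiation is covered by clause 4, since hereditary substitution produces a term $\beta$-equal to the result of ordinary substitution. ∎

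### 4.3 The Lower Bound

It remains to find a recursive type that has no tame reflexivity derivation. Consider the pure simply typed $\lambda$-calculus over one base type $o$. A closed term is *generated* by a set $\mathcal X$ of closed terms, of arbitrary types, if it is $\beta\eta$-equal to a term formed from members of $\mathcal X$ by application alone. A type is *finitely generated* if one finite set generates all its closed terms.

**Proposition 4.6** (Joly [5]). *An inhabited type $\tau_1\to\cdots\to\tau_k\to o$ is finitely generated exactly when either every $\tau_j$ has the form $o\to\cdots\to o$, or every $\tau_j$ is $o$, $o\to o$, or of the form $(o\to\cdots\to o)\to o$. In particular,*
$$\kappa=(o\to o\to o)\to((o\to o)\to o)\to o$$
*is not finitely generated.*

To apply this result, we delete from an equality derivation everything that is not live. The *skeleton* of a live type is given by $\mathrm{sk}(\mathsf{eq})=o$ and
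$$\mathrm{sk}(\alpha\to\beta)=\begin{cases}\mathrm{sk}(\alpha)\to\mathrm{sk}(\beta)&\text{if $\alpha$ is live,}\\ \mathrm{sk}(\beta)&\text{otherwise.}\end{cases}$$
Reserve variables $p:o\to o\to o$ and $q:(o\to o)\to o$. A client signature gives rise to only three live constants, and we define skeletons of live terms by
$$\mathrm{sk}(x)=x,\qquad \mathrm{sk}(\mathsf{eqarr})=p,\qquad \mathrm{sk}(\mathsf{eqmu})=q,\qquad \mathrm{sk}(d_{\mathsf{eq}})=q\,(\lambda x.x),$$
$$\mathrm{sk}(M\,N)=\begin{cases}\mathrm{sk}(M)\,\mathrm{sk}(N)&\text{if $N$ is live,}\\ \mathrm{sk}(M)&\text{otherwise,}\end{cases}\qquad
\mathrm{sk}(\lambda x.M)=\begin{cases}\lambda x.\mathrm{sk}(M)&\text{if $x$ is live,}\\ \mathrm{sk}(M)&\text{otherwise.}\end{cases}$$

By induction on $M$, the term $\mathrm{sk}(M[N/x])$ is $\mathrm{sk}(M)[\mathrm{sk}(N)/x]$ if $x$ is live, and is $\mathrm{sk}(M)$ otherwise. A $\beta$- or $\eta$-reduction therefore either leaves the skeleton unchanged or induces a reduction of it. Thus skeletons are well defined modulo $\beta\eta$.

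**Lemma 4.7.** *Given $\mathcal T$ and $w$, there is a finite set that generates $\lambda p\,q.\,\mathrm{sk}(D)$ for every tame judgement $\ \vdash D:\mathsf{eq}$ with empty context.*

*Proof.* Let $J$ be a tame judgement $\Theta\vdash M:\tau$ with $\tau$ live, and let $\bar x$ list the live variables of $\Theta$ in order. Define $[J]=\lambda p\,q\,\bar x.\,\mathrm{sk}(M)$. We examine the clause that generates $J$.

In clause 1, $[J]$ is $\lambda p\,q\,\bar x.\,t$, where $t$ is $p$, $q$, $q\,(\lambda x.x)$ or a member of $\bar x$. In clause 3, and in clause 2 with an argument that is not live, $[J]$ equals $[J_1]$ for the live premise $J_1$. In clause 2 with two live premises,
$$[J]=\big(\lambda u\,v\,p\,q\,\bar x.\ u\,p\,q\,\bar x\,(v\,p\,q\,\bar x)\big)\,[J_1]\,[J_2].$$
In clause 4, let $J_0$ be the premise over $\Theta'$, and let $J_1,\ldots,J_k$ be the premises for the live variables of $\Theta'$. Then
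$$[J]=\big(\lambda u\,v_1\ldots v_k\,p\,q\,\bar x.\ u\,p\,q\,(v_1\,p\,q\,\bar x)\cdots(v_k\,p\,q\,\bar x)\big)\,[J_0]\,[J_1]\cdots[J_k].$$

Both $k$ and the length of $\bar x$ are at most $w$, and all the types involved are determined by members of $\mathcal T$. Only finitely many closed terms therefore arise in clause 1 or as the leading factors in the two equations. By induction, they generate every $[J]$. ∎

**Lemma 4.8.** *Given $\mathcal T$ and $w$, there is a term $T_0$ such that $\{\bullet\vdash T_0:\mathsf{tp}\}$ belongs to $K(\mathcal T,w)$, but $\{\bullet\vdash D:\mathsf{eq}\,T_0\,T_0\}$ belongs to it for no $D$.*

*Proof.* By Proposition 4.6, some closed term of type $\kappa$ is not generated by the set in Lemma 4.7. Its long normal form is $\lambda p\,q.\,t_0$, where $t_0$ obeys the grammar
$$t::=x\mid p\,t\,t\mid q\,(\lambda x.t).$$
Let $T_0$ result from $t_0$ by writing $\mathsf{arr}$ for $p$ and $\mathsf{mu}$ for $q$. No variable in $T_0$ is live, so $\ \vdash T_0:\mathsf{tp}$ is tame by clauses 1–3.

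Now suppose that $G\vdash_\Sigma D\Leftarrow\mathsf{eq}\,S\,T$, where $G$ consists of blocks $(x_j:\mathsf{tp},\,y_j:\mathsf{eq}\,x_j\,x_j)$. We claim that $\mathrm{sk}(D)$ results from $S$ by writing $p$, $q$ and $y_j$ for $\mathsf{arr}$, $\mathsf{mu}$ and $x_j$. This follows by induction on $D$, whose head has three possible forms.

- If the head is $y_j$, then $S=x_j$.
- If it is $\mathsf{eqarr}$, then $S=\mathsf{arr}\,S_1\,S_2$ and $\mathrm{sk}(D)=p\,\mathrm{sk}(D_1)\,\mathrm{sk}(D_2)$, where $D_j$ has type $\mathsf{eq}\,S_j\,T_j$.
- If it is $\mathsf{eqmu}$, then $S=\mathsf{mu}\,\lambda x.S'$ and $\mathrm{sk}(D)=q\,(\lambda y.\mathrm{sk}(D'))$, where $D'$ has type $\mathsf{eq}\,S'\,T'$ in $G$ extended by a block for $x$ and $y$.

Taking $G$ to be empty, every $D$ of type $\mathsf{eq}\,T_0\,T_0$ has skeleton $t_0$. By Lemma 4.7 and the choice of $t_0$, no such $D$ is tame. ∎

**Theorem 4.9.** *Over any client signature, and for any client schema $\mathcal C'$, the formula $\Pi\Gamma{:}\mathcal C'.F_{\mathrm{refl}}$ has no proof in $\mathcal P$. The transportation rule is therefore not admissible in $\mathcal P$. The formula remains unprovable if we add as axioms all valid closed formulas in which no atom over a variable of schema $\mathcal C'$ occurs positively.*

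*Proof.* Suppose that $\delta$ is a proof from these axioms. Let $K=K(\mathcal T,w)$ be adequate for it, as in Lemma 4.5.

Each axiom is true in $K$. To see this, show by induction on its subformulas that a valid closed instance of a positive subformula is true, and that a true closed instance of a negative subformula is valid. Instances of positive atoms are unmarked, so for them validity implies truth. For all atoms, truth implies validity. The other cases are immediate.

By Theorem 3.4, $\Pi\Gamma{:}\mathcal C'.F_{\mathrm{refl}}$ is true in $K$. Instantiating $\Gamma$ by $\bullet$ and $T$ by $T_0$ contradicts Lemma 4.8. Non-admissibility follows by Proposition 4.2. ∎

The axioms include every valid formula that does not mention $\mathcal C'$. They also include every valid strengthening lemma
$$\Pi\Gamma{:}\mathcal C'.\,\forall\bar x.\ \{\Gamma\vdash M:A\}\supset\{\cdot\vdash M:A\}.$$
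Knowing that the client's bindings are irrelevant is thus not enough. What the calculus cannot do is carry the library's derivations back into the client's context.

Some uses of the rule can of course be eliminated. A disjunction argument in the manner of Ehrenfeucht and Mycielski [1] shows that these uses cannot be recognized, and that their cost cannot be bounded.

**Corollary 4.10.** *There is a client signature for which the following hold.*

1. *Given a proof in $\mathcal P$ followed by one use of the transportation rule, it is undecidable whether its conclusion is provable in $\mathcal P$.*
2. *Suppose that the correctness of inferences is decidable, as it is when case analysis is limited to pattern unification. Then no computable function of the size of the given proof bounds the size of the smallest proof in $\mathcal P$, in the cases where one exists.*

*Proof.* Horn clause programs define all recursively enumerable sets [11]. There is thus a first-order client signature with a family $\mathsf{halts}$ such that $\mathsf{halts}\,\bar e$, for a numeral $\bar e$, is inhabited in the empty context exactly when machine $e$ halts. Let $\mathcal C'$ have only the empty block, and let
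$$F_e=\forall T.\ \{\Gamma\vdash T:\mathsf{tp}\}\supset\big(\exists D.\{\Gamma\vdash D:\mathsf{eq}\,T\,T\}\big)\vee\big(\exists W.\{\Gamma\vdash W:\mathsf{halts}\,\bar e\}\big).$$
From $e$ we can compute a proof of $\Pi\Gamma{:}\mathcal C.F_e$, using Proposition 4.2. One transportation then gives $\Pi\Gamma{:}\mathcal C'.F_e$.

If machine $e$ halts, the last formula is provable in $\mathcal P$: supply a first-order witness for $W$ and check it by (R4). If the machine does not halt, the second disjunct is false at $\Gamma=\bullet$ in every selection. The argument for Theorem 4.9 then shows that there is no proof in $\mathcal P$. This proves the first part. Under the assumption of the second part, a computable bound would let us decide halting by a finite search for proofs. ∎

## 5 A Limit on Stronger Transportation Rules

Since transportation adds theorems, it is natural to ask how many more could be added by relaxing subsumption. We formulate a rule that encompasses the relaxations that leave terms unchanged, and then bound what it can prove.

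### 5.1 Transportation with a Semantic Side Condition

**Definition 5.1.** Let $G$ and $G'$ be closed context expressions. A formula $F$ *persists from $G$ to $G'$* if the following hold for every atom $E$ of $F$ over the free variable $\Gamma$, and every closed substitution $\theta$ for the term variables of $E$.

- If $E$ occurs positively and $E\theta[G/\Gamma]$ is valid, then $E\theta[G'/\Gamma]$ is valid.
- If $E$ occurs negatively and $E\theta[G'/\Gamma]$ is valid, then $E\theta[G/\Gamma]$ is valid.

The calculus $\mathcal P^*$ extends $\mathcal P$ by the rule that infers $\Omega\longrightarrow\Pi\Gamma{:}\mathcal C'.F$ from $\Omega\longrightarrow\Pi\Gamma{:}\mathcal C.F$, for arbitrary schemas $\mathcal C$ and $\mathcal C'$, provided that every instance $G'$ of $\mathcal C'$ satisfies one of these conditions:

(a) $G'$ is ill-formed and $\|F\|_\Gamma=\mathbf t$;

(b) $F$ persists to $G'$ from some instance of $\mathcal C$.

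Johnson and Nadathur justify their rule by arguing that subsumption guarantees (b) for well-formed $G'$ [4, Section 4]. Their argument uses a strengthening theorem of Harper and Licata [3], which presupposes that all $\Pi$-types respect subordination. This presupposition matters: if the signature declares only the types $a$ and $b$, then a binding $x:b$ is not subordinate to $(b\to a)\to a$, yet makes that type inhabited. The calculus $\mathcal P^*$ contains every use of their rule to which the justification applies, including the one in Proposition 4.2.

Condition (b) also allows much more. Bindings may be added as well as deleted, parameters may be instantiated, and bindings may be reordered and regrouped across blocks. The replacement context need not be computable.

For the rest of this section no schema is distinguished. Let $K_{\mathrm{bd}}$ be the largest selection, consisting of all families of valid atoms whose subjects have bounded size.

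**Lemma 5.2.** *For every ultrafilter $\mathcal U$, each sequent provable in $\mathcal P^*$ is true in $K_{\mathrm{bd}}$.*

*Proof.* In every step, the size of the subject of the conclusion is bounded by a function of the number of premises and the sizes of their subjects. This is clear except for instantiation. In that case the new subject is the $\beta$-normal form of the result of substituting $N$ for $n$ in $M$. Regarded as untyped terms and up to renaming, only finitely many triples $(M,N,n)$ have given sizes, so a bound exists here too. Hence $K_{\mathrm{bd}}$ is adequate for every derivation, and Theorem 3.4 covers the rules of $\mathcal P$.

For the new rule, fix a family of closed instances of the conclusion with true assumptions. Let $(G'_i)$ be a family of instances of $\mathcal C'$. One of (a) and (b) holds for almost all $i$. If (a) does, then all atoms over $\Gamma$ are false at this family, and $\|F\|_\Gamma=\mathbf t$ makes $F$ true.

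If (b) does, choose a suitable instance $G_i$ of $\mathcal C$ for almost all $i$. By the premise, $F$ is true at $(G_i)$. We show by induction, for all families of values of the other variables, that truth passes from $(G_i)$ to $(G_i')$ for positive subformulas of $F$, and in the opposite direction for negative ones. For an atom over $\Gamma$, persistence transfers validity at each index, and the subjects do not change. The other cases are immediate. Thus $F$ is true at $(G'_i)$. ∎

With a principal ultrafilter, the lemma says that $\mathcal P^*$ is sound. From now on we take $\mathcal U$ to be nonprincipal, so that each of its members is infinite.

### 5.2 Witnesses Do Not Grow with the Context

**Theorem 5.3.** *Suppose that $\mathcal P^*$ proves a closed formula*
$$\Pi\Gamma{:}\mathcal C.\ \forall\bar x.\ E_1\supset\cdots\supset E_k\supset\exists\bar y.\,(E'_1\wedge\cdots\wedge E'_l),$$
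*where the $E_j$ and $E'_j$ are atoms. Then there is a function $f$ on the natural numbers with the following property. For every instance of $\mathcal C$, and all values of $\bar x$ that make the $E_j$ valid with subjects of size at most $s$, some values of $\bar y$ make the $E'_j$ valid with subjects of size at most $f(s)$.*

*Proof.* Suppose that no value of $f(s)$ works for some $s$. For each $i$, choose an instance $G_i$ and values of $\bar x$ that show the value $i$ to fail. The resulting families of hypotheses belong to $K_{\mathrm{bd}}$. By Lemma 5.2, some families of values for $\bar y$ put all the conclusions in $K_{\mathrm{bd}}$. There is then a number $r$ such that, for almost all $i$, the conclusions are valid with subjects of size at most $r$. One such $i$ exceeds $r$, contrary to the choice made for that index. ∎

As an illustration, the statement of type uniqueness in [9, Section 2.3] concludes that two types assigned to an expression are related by a derivation $\mathsf{refl}\,T$. It carries two semantically redundant hypotheses which say that these types are well-typed LF terms. If the object language has a base type, these hypotheses cannot both be dropped. The typing derivations may be single variables while $T$ is arbitrarily large.

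### 5.3 An Unprovable Lemma about Bounded Quantification

The limitation persists when every type in the context is small and is known to be well-typed. In $F_{<:}$, a type is *exposed* by replacing a variable with its bound until the result is no longer a variable [8, Section 28.1]. The direct encoding is as follows.
$$\begin{aligned}
&\mathsf{ty}:\mathrm{Type}\qquad \mathsf{top}:\mathsf{ty}\qquad \mathsf{fun}:\mathsf{ty}\to\mathsf{ty}\to\mathsf{ty}\qquad \mathsf{all}:\mathsf{ty}\to(\mathsf{ty}\to\mathsf{ty})\to\mathsf{ty}\\
&\mathsf{bound},\ \mathsf{expose}:\mathsf{ty}\to\mathsf{ty}\to\mathrm{Type}\\
&\mathsf{extop}:\mathsf{expose}\ \mathsf{top}\ \mathsf{top}\\
&\mathsf{exfun}:\Pi S,T{:}\mathsf{ty}.\ \mathsf{expose}\,(\mathsf{fun}\,S\,T)\,(\mathsf{fun}\,S\,T)\\
&\mathsf{exall}:\Pi S{:}\mathsf{ty}.\,\Pi T{:}\mathsf{ty}\to\mathsf{ty}.\ \mathsf{expose}\,(\mathsf{all}\,S\,\lambda x.T\,x)\,(\mathsf{all}\,S\,\lambda x.T\,x)\\
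&\mathsf{exvar}:\Pi X,T,U{:}\mathsf{ty}.\ \mathsf{bound}\,X\,T\to\mathsf{expose}\,T\,U\to\mathsf{expose}\,X\,U.
\end{aligned}$$
Let $\mathcal C_{<:}$ be the schema $\{T{:}o\}(x:\mathsf{ty},\,y:\mathsf{bound}\,x\,T)$, and let $H$ be the conjunction of
$$\forall X,Y.\ \{\Gamma\vdash Y:\mathsf{bound}\,X\,X\}\supset\bot\qquad\text{and}\qquad \forall X,T,Y.\ \{\Gamma\vdash Y:\mathsf{bound}\,X\,T\}\supset\{\Gamma\vdash T:\mathsf{ty}\}.$$
The first conjunct is needed because the parameter of a block may be instantiated by that block's own variable. The second grants the prover the fact that bounds are well-typed.

**Theorem 5.4.** *Over this signature, the formula*
$$\Pi\Gamma{:}\mathcal C_{<:}.\ H\supset\forall T.\ \{\Gamma\vdash T:\mathsf{ty}\}\supset\exists U,D.\ \{\Gamma\vdash D:\mathsf{expose}\,T\,U\}$$
*is valid but has no proof in $\mathcal P^*$.*

*Proof.* For validity it suffices to consider well-formed instances that satisfy $H$. A type that is not a variable is exposed by $\mathsf{extop}$, $\mathsf{exfun}$ or $\mathsf{exall}$. For a variable, use induction on its position in the context. By well-formedness and $H$, its bound is either a non-variable type or an earlier variable. The bound can therefore be exposed, and $\mathsf{exvar}$ applies.

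For unprovability, let $G_i$ be
$$x_0:\mathsf{ty},\ y_0:\mathsf{bound}\,x_0\,\mathsf{top},\ \ x_1:\mathsf{ty},\ y_1:\mathsf{bound}\,x_1\,x_0,\ \ \ldots,\ \ x_i:\mathsf{ty},\ y_i:\mathsf{bound}\,x_i\,x_{i-1}.$$
If $\{G_i\vdash Y:\mathsf{bound}\,X\,T\}$ is valid, then $Y$ is some $y_j$. Hence $T$ differs from $X$ and is a well-typed term of size one. It follows that $H$ is true in $K_{\mathrm{bd}}$ at the family $(G_i)$. The family $\{G_i\vdash x_i:\mathsf{ty}\}$ is true as well.

However, any term of type $\mathsf{expose}\,x_i\,U$ in $G_i$ contains $i+1$ occurrences of $\mathsf{exvar}$. No family of such terms has bounded size. The formula is therefore false in $K_{\mathrm{bd}}$, and Lemma 5.2 shows that it is unprovable. ∎

## 6 Conclusion

We have bounded the strength of theorem transportation from both sides. The rule of Johnson and Nadathur properly extends the calculus of $\mathcal L_{LF}$, so their soundness theorem cannot be sharpened to an elimination theorem. On the other hand, no relaxation of subsumption that leaves terms unchanged allows the calculus to prove $\forall\exists$ statements whose witnesses must grow with the context.

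The closest earlier work concerns soundness. Subordination is due to Virga [12], and Harper and Licata [3] used it to justify world subsumption in Twelf. Johnson and Nadathur [4] extended this idea to formulas with explicit context quantifiers. Wang et al. [13] point out that in Abella the corresponding facts are proved by hand, since contexts there are described by ordinary inductive definitions. Theorem 4.9 shows that this option is not always available in $\mathcal P$. We know of no earlier published treatment of the admissibility of the transportation rule.

The combinatorial fact behind Section 4 is Joly's answer [5] to a question of Statman. What we add is the passage from proofs, with arbitrary cuts, inductions and case analyses, to finitely generated sets of terms. That argument needs both binding and branching in the library, and it does not affect the addition lemma in [4]. In Section 5, the idea of bounding witnesses by restricting a nonstandard model goes back to Parikh's work on arithmetic [7].

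Our results concern the calculus of [6] and the extensions that we have specified. They do not cover rules for induction or case analysis on contexts, rules that extract typing judgements from the well-formedness of types, or forms of transportation that substitute into terms. Theorem 5.4 shows that proving the exposure lemma in its direct form requires some principle beyond those of $\mathcal P^*$, and induction on contexts is the evident candidate.

## References

[1] A. Ehrenfeucht and J. Mycielski. Abbreviating proofs by adding new axioms. *Bulletin of the American Mathematical Society* 77 (1971), 366–367.

[2] R. Harper, F. Honsell, and G. Plotkin. A framework for defining logics. *Journal of the ACM* 40(1) (1993), 143–184.

[3] R. Harper and D. R. Licata. Mechanizing metatheory in a logical framework. *Journal of Functional Programming* 17(4–5) (2007), 613–673.

[4] C. Johnson and G. Nadathur. Transporting theorems about typeability in LF across schematically defined contexts. In *PPDP 2025*. arXiv:2509.26362.

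[5] T. Joly. The finitely generated types of the λ-calculus. In *TLCA 2001*, LNCS 2044, Springer. doi:10.1007/3-540-45413-6_20.

[6] G. Nadathur and M. Southern. A logic for reasoning about LF specifications. arXiv:2107.00111, 2021, revised 2022.

[7] R. Parikh. Existence and feasibility in arithmetic. *Journal of Symbolic Logic* 36(3) (1971), 494–508.

[8] B. C. Pierce. *Types and Programming Languages*. MIT Press, 2002.

[9] M. Southern and G. Nadathur. Adelfa: A system for reasoning about LF specifications. In *LFMTP 2021*, EPTCS 337, 104–120.

[10] W. W. Tait. Intensional interpretations of functionals of finite type I. *Journal of Symbolic Logic* 32(2) (1967), 198–212.

[11] S.-Å. Tärnlund. Horn clause computability. *BIT* 17 (1977), 215–226.

[12] R. Virga. *Higher-Order Rewriting with Dependent Types*. Ph.D. thesis, Carnegie Mellon University, 1999.

[13] Y. Wang, K. Chaudhuri, A. Gacek, and G. Nadathur. Reasoning about higher-order relational specifications. In *PPDP 2013*. arXiv:1302.2584.
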